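# Success Probability of Dual Search in Random Integer Programming: Limit Laws for the p-th Power Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The p-th power Lagrangian method of Li and Sun solves an integer program once a surrogate exponent $t$ and an objective exponent $p$ are large enough. We determine how large they must be for 0–1 knapsack problems with $n$ items, a fixed number $m$ of constraints, independent uniform coefficients and right-hand side $\beta n$, $0<\beta<1/2$. As $n\to\infty$, the least successful $p$ and, for $m\ge2$, the least successful $t$ have order $n^2/\ln n$, and both have explicit nondegenerate limit laws. Measuring the objective from the linear programming bound reduces the order of $p$ to $\ln n$. We also obtain the asymptotic number of iterations when both exponents have order $n^2/\ln n$, and the sharp constant in the ordinary duality gap. The proofs rest on a mixed Poisson limit theorem for the nearly optimal solutions.

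**Key words:** Integer programming, Dual search, Lagrangian method, Surrogate constraint, Random knapsack problem

## 1. Introduction

We study the random integer program

$$
(P)\qquad \min\ f(x)=\sum_{j=1}^n c_j(1-x_j)\quad\text{s.t.}\quad g(x)=\sum_{j=1}^n a_jx_j\le b\mathbf 1,\quad x\in\{0,1\}^n. \tag{1.1}
$$

The items $(c_j,a_j)$ are independent and uniform on $[0,1]\times[0,1]^m$, and $b=\beta n$. Both $m\ge1$ and $\beta\in(0,1/2)$ are fixed. This is the multidimensional knapsack problem, with the lost profit as objective. We write $v(\cdot)$ for optimal values and $(LP)$ for the linear relaxation, whose value is also the ordinary Lagrangian bound.

Li and Sun (2000) make dual search exact by two transformations. The first replaces the constraints by $G_t(x)\le b$, where

$$
G_t(x)=\Big(\frac1m\sum_{i=1}^m g_i(x)^t\Big)^{1/t},\qquad G_\infty(x)=\max_i g_i(x). \tag{1.2}
$$

Call the resulting problem $(S_t)$. The second raises its objective to the power $p$, which leads to the relaxation

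$$
\min_{x\in\{0,1\}^n}\ f(x)^p+\mu\,[G_t(x)-b],\qquad \mu\ge0. \tag{1.3}
$$

We say that $(t,p)$ *succeeds* if the almost surely unique optimal solution of $(P)$ solves $(S_t)$ and also solves (1.3) for a multiplier that maximizes the value of (1.3). In the terminology of Li and Sun, it then belongs to an optimal primal-dual pair.

Li and Sun prove success when $t$ and $p$ exceed thresholds $t_0$ and $p_0$. These depend on the least constraint violation and on the spacing of all the noninferior points. Related sufficient conditions appear in Li (1999), Li and White (2000) and Li and Sun (2006). They leave open which exponents a typical instance needs.

Our purpose is to answer this question for (1.1). Let $a$ be uniform on $[0,1]^m$, and define $\lambda>0$, $\rho$ and $\kappa$ by

$$
\mathbb E\big[\|a\|_1(1-\lambda\|a\|_1)_+\big]=m\beta,\qquad
\rho=2\,\mathbb P(\lambda\|a\|_1<1),\qquad
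\kappa=\tfrac12\mathbb E\min(1,\lambda\|a\|_1)^2. \tag{1.4}
$$

The first expectation decreases strictly from $m/2$ to $0$, so $\lambda$ is unique. Put

$$
\sigma=\frac{6m\ln n}{\pi^2\rho n},\qquad
\varepsilon=\frac{\sigma}{m\lambda},\qquad
\bar p_n=\frac{\kappa n}{\sigma}=\frac{\pi^2\rho\kappa\,n^2}{6m\ln n},\qquad
\bar t_n=\frac b\varepsilon=\frac{\pi^2\rho\lambda\beta\,n^2}{6\ln n}. \tag{1.5}
$$

We show that the success probability of $t=\tau\bar t_n$, $p=\theta\bar p_n$ tends to an explicit function $F(\theta,\tau)$. If $f$ is replaced by $(f-v(LP))_+$, the same limit is reached with $p=\frac12\theta m\ln n$.

The closest probabilistic results concern the gap $v(P)-v(LP)$. For $m=1$, Lueker (1982) bounded its mean by $O(\ln^2n/n)$, and Goldberg and Marchetti-Spaccamela (1984) showed that this order is correct. Dyer and Frieze (1989) extended the upper bound to fixed $m$, and Borst et al. (2023) treated Gaussian data. Our use of items with small reduced costs and of conditioning on the optimal basis comes from these papers. Success of the dual search, however, is decided on the scale $\sigma$, which is smaller than the gap by a factor of order $\ln n$. We determine the law of the solutions on this scale, and obtain the constant in the gap as a consequence. To our knowledge neither was known.

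Poisson statistics for the values of random combinatorial problems were established for number partitioning by Borgs et al. (2001, 2009). They were conjectured more widely by Bauke and Mertens (2004) and proved for many spin systems by Bovier and Kurkova (2006). We borrow the factorial moment method of these works, including the separate treatment of linearly dependent solutions. We also use independent weighting of subsets, a device familiar from integer partitions (Fristedt (1993)). In our setting the relevant solutions overlap substantially, and the limiting intensity is random.

Section 2 reduces (1.1) to a Poisson process of items. Section 3 proves the limit theorem for nearly optimal solutions. Section 4 derives the laws of the exponents, and Section 5 counts the iterations of the method. Section 6 lists some remaining questions.

Throughout, $\|\cdot\|$ is the maximum norm, $c$ and $C$ are positive constants independent of $n$, and "whp" means with probability tending to one.

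## 2. Reduction to a Poisson core

Let $\Lambda$ be the ball of radius $n^{-1/2}\ln n$ about $\lambda\mathbf 1$.

LEMMA 2.1. *Whp, $(LP)$ has a unique optimal solution and a unique multiplier vector $\lambda_n$, with $\lambda_n\in\Lambda$. All constraints are tight, exactly $m$ variables are fractional, and $|v(LP)-\kappa n|\le C\sqrt n\ln n$.*

*Proof.* The dual function is $\sum_j\min(c_j,y\cdot a_j)-b\,\mathbf 1\cdot y$. Almost surely, for every $y$, at most $m$ items satisfy $c_j=y\cdot a_j$. Half-spaces form a Vapnik–Chervonenkis class. Hence, uniformly in $y\ge0$, the supergradients divided by $n$ lie within $O_P(n^{-1/2})$ of
$$\mathbb E[a(1-y\cdot a)_+]-\beta\mathbf 1 .$$
This map vanishes at $\lambda\mathbf 1$, and its Jacobian $-\mathbb E[aa^{\top}1_{\{y\cdot a<1\}}]$ is continuous and negative definite there. By concavity, whp every dual maximizer lies in $\Lambda$. It is then positive, so the constraints are tight.

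Almost surely no vector $b\mathbf 1-\sum_{j\in S}a_j$ lies in the span of fewer than $m$ columns outside $S$. So exactly $m$ variables are fractional, and uniqueness follows from complementary slackness. Finally, the dual function is $Cn$-Lipschitz, and its value at $\lambda\mathbf 1$ has mean $\kappa n$ and variance $O(n)$. □

Let $J$ be the set of fractional indices, and let $\bar x$ be the solution of $(LP)$ rounded down. Put $d=b\mathbf 1-g(\bar x)$. The $2^m$ vectors $d_I=d-\sum_{j\in I}a_j$, $I\subseteq J$, are called *targets*. They have norm at most $m$. For $j\notin J$ set
$$R_j=\rho n\,|c_j-\lambda_n\cdot a_j|,\qquad \xi_j=(1-2\bar x_j)a_j .$$
Encode $x$ by $I=\{j\in J:x_j=1\}$ and $S=\{j\notin J:x_j\ne\bar x_j\}$. With $L(S)=\sum_{j\in S}R_j$ and $W(S)=\sum_{j\in S}\xi_j$, we have

$$
g(x)-b\mathbf 1=W(S)-d_I,\qquad
f(x)+\lambda_n\cdot(g(x)-b\mathbf 1)=v(LP)+\frac{L(S)}{\rho n}. \tag{2.6}
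$$

The *core* is the collection of pairs $(R_j,\xi_j)$ with $R_j\le H:=\ln^3n$. Let $\mathcal K=\{a\in[0,1]^m:\lambda\|a\|_1<1\}$, a set of volume $\rho/2$.

LEMMA 2.2. *Up to an error $o(1)$ in total variation, the core is independent of $\lambda_n$ and the targets, and is a unit-rate Poisson process on $(0,H]$ with independent marks uniform on $\mathcal K\cup(-\mathcal K)$. Whp the targets are at distance at least $n^{-1/2}$ from one another and from $0$.*

*Proof.* Fix a set $J$ of $m$ indices and condition on its items. Let $\lambda_J$ solve $c_j=\lambda_J\cdot a_j$ for $j\in J$, and suppose that $\lambda_J\in\Lambda$. Define the core using $\lambda_J$, and put
$$Y=\sum_{j\notin J}a_j1_{\{c_j>\lambda_J\cdot a_j\}}.$$
Then $J$ is the fractional set exactly when $d=b\mathbf 1-Y$ lies in the open parallelepiped spanned by its columns.

Given these columns, the event $\lambda_J\in\Lambda$ has probability at most $C\operatorname{vol}\Lambda$. Summed over all $J$, these bounds total at most $Cn^{m/2}\ln^mn$.

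We may discard the event that the core has more than $2H$ items, since its probability is at most $e^{-cH}$. Condition on the core. Let $Y_0$ be the contribution to $Y$ of the first $n-m-\lceil 2H\rceil$ items outside $J$ and the core. Its law does not depend on the core. The remainder $Y-Y_0$ is independent of $Y_0$ and has norm $O(H)$.

Discard also the exponentially unlikely event that $Y_0$ has fewer than $cn$ nonzero terms. Given their number, these terms are independent, with density proportional to $(1-\lambda_J\cdot a-H/(\rho n))_+$ on the cube. This density is bounded and monotone in each variable. Its characteristic function at $s$ is therefore bounded in modulus by both $\exp(-c\min(\|s\|^2,1))$ and $C/\|s\|$, uniformly in $\lambda_J\in\Lambda$. By Fourier inversion, $Y_0$ has a density $\varphi_J$ with
$$\varphi_J\le Cn^{-m/2},\qquad \|\nabla\varphi_J\|\le Cn^{-(m+1)/2}.$$

Thus the conditional density of $Y$ differs from $\varphi_J$ by at most $CHn^{-(m+1)/2}$. Replace it by $\varphi_J$, integrate over the parallelepiped, and sum over $J$. The total error is $O(Hn^{-1/2}\ln^mn)=o(1)$.

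After this replacement, the law of the core given $d$ and the items of $J$ is that generated by $n-m$ unconditioned items. Poisson approximation of this binomial process costs $O(H^2/n)$. Its intensity differs from $\rho^{-1}dR\,d\xi$ on $(0,H]\times(\mathcal K\cup-\mathcal K)$ by $O(Hn^{-1/2}\ln n)$ in total variation. This proves the first assertion.

The second assertion can fail only if $d$ lies in a set of volume $O(n^{-m/2})$, or if a nontrivial signed sum of the columns of $J$ has norm below $n^{-1/2}$. The latter event has unconditional probability $O(n^{-m/2})$. By the bound on $\varphi_J$, the two cases contribute $O(n^{-m/2}\ln^mn)$ in total. □

## 3. Limit theorem for nearly optimal solutions

We first work in the Poisson model of Lemma 2.2. Fix, for each $n$, bounded targets separated as in that lemma. Fix also a realization $R_1<R_2<\cdots$ of the Poisson process on $(0,\infty)$ with $R_j/j\to1$, which holds almost surely. Only the marks remain random, and $S$ ranges over subsets of $\{j:R_j\le H\}$.

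Let $q(r)=1/(1+e^r)$. For $T>0$, let $Q$ be the law under which the events $j\in S$ are independent with probabilities $q(R_j/T)$. Put
$$E=\mathbb E_QL,\qquad \ell(S)=\frac{L(S)-E}{T},\qquad V=\operatorname{Var}_Q\ell,$$
and let $\ln N$ be the entropy of $Q$. Since $Q(S)$ is proportional to $e^{-L(S)/T}$,

$$
Q(S)=N^{-1}e^{-\ell(S)}. \tag{3.7}
$$

For $T$ of order $\ln n$, convergence of Riemann sums gives

$$
\ln N\sim\frac{\pi^2T}6,\qquad E\sim\frac{\pi^2T^2}{12},\qquad V\sim\frac{\pi^2T}6. \tag{3.8}
$$

Let $T_0=\rho n\sigma=6m\ln n/\pi^2$. Choose $T$ as the least root in $[T_0/2,2T_0]$ of

$$
N\varepsilon^mT^{-m/2}=\sqrt{2\pi V}, \tag{3.9}
$$

and take $T=T_0$ if there is none. By (3.8) and continuity, a root exists for large $n$, and $T/T_0\to1$.

LEMMA 3.1. *If $\psi$ is Riemann integrable with compact support, then $\sqrt{2\pi V}\,\mathbb E_Q\psi(\ell)\to\int\psi$. Moreover, $Q(y\le\ell\le y+1)\le CT^{-1/2}$ for all $y$.*

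*Proof.* Write $q_j=q(R_j/T)$. The characteristic function $\chi$ of $\ell$ satisfies
$$|\chi(s)|^2=\prod_j\big[1-2q_j(1-q_j)(1-\cos(sR_j/T))\big].$$
Fix $s_0\ge1$. The factors with $T/(2s_0)\le R_j\le T/s_0$ give $|\chi(s)|\le e^{-cTs^2}$ for $|s|\le s_0$, where $c$ depends on $s_0$. Lyapunov's theorem gives $\chi(s/\sqrt V)\to e^{-s^2/2}$.

Fourier inversion and dominated convergence now prove the stated limit for continuous integrable functions whose transforms have compact support. The standard approximation argument extends it to $\psi$ (Breiman (1968), Chapter 10). The second assertion follows from Esseen's inequality $Q(y\le\ell\le y+1)\le C\int_{-1}^1|\chi|$. □

Let $\Sigma$ be the covariance matrix of a mark. Let $Z$ be centered Gaussian with covariance $(\ln2-\frac12)\Sigma$, and let $M$ be $2^m$ times the $\mathcal N(0,\Sigma/2)$ density evaluated at $Z$. Then $M$ is positive and bounded.

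LEMMA 3.2. *Let $\Pi_n$ consist of the points $\big((W(S)-d_I)/\varepsilon,\ \ell(S)\big)$ with $S\ne\emptyset$.*

(i) *$\Pi_n$ converges in law, in the vague topology, to a process that is Poisson given $M$, with intensity $Me^{\ell}\,du\,d\ell$.*

(ii) *For every unit cube $U\subset\mathbb R^m$ and every $y$, $\mathbb E\,\Pi_n(U\times[y,y+1])\le Ce^y$.*

*Proof.* (i) Let $\Omega$ be a finite union of bounded boxes, with sections $\Omega_\ell\subset\mathbb R^m$. We claim that, for each $k\ge1$, the $k$-th factorial moment satisfies

$$
\mathbb E\,(\Pi_n(\Omega))_k\ \longrightarrow\ \mathbb E[M^k]\Big(\int_\Omega e^\ell\,du\,d\ell\Big)^k. \tag{3.10}
$$

The targets are separated by much more than $\varepsilon$, so for large $n$ each $S$ contributes at most one point to $\Omega$. The moment is therefore a sum over tuples $(S_1,\dots,S_k)$ of distinct nonempty sets.

For nonempty $D\subseteq\{1,\dots,k\}$, the *atom* $D$ consists of the indices that belong to $S_i$ exactly when $i\in D$. Under $Q^{\otimes k}$ its size has mean $(\gamma_D+o(1))T$, where
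$$\gamma_D=\int_0^\infty q^{|D|}(1-q)^{k-|D|}\,dr>0 .$$
Call a tuple *regular* if every atom size is within $T^{2/3}$ of its mean. By Bernstein's inequality, irregular tuples have $Q^{\otimes k}$-probability at most $Ce^{-cT^{1/3}}$.

*Regular tuples.* The sums of marks over different atoms are independent. The marks are centered, bounded, and have a bounded density. By the local limit theorem for densities (Bhattacharya and Ranga Rao (1976), §19), the sum over atom $D$, divided by $\sqrt T$, has a density converging uniformly to that of $\mathcal N(0,\gamma_D\Sigma)$.

Conditioning on the atoms with $|D|\ge2$ shows that the joint density of $(W(S_i)/\sqrt T)_{i\le k}$ converges locally uniformly to a Gaussian density. The convergence is uniform over regular tuples. Since $\int q=\ln2$ and $\int q^2=\ln2-\frac12$, the limit is the density of $(Z+Z_i)_{i\le k}$, where the $Z_i$ are independent $\mathcal N(0,\Sigma/2)$ vectors. Its value at the origin is $2^{-mk}\mathbb E[M^k]$.

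The targets divided by $\sqrt T$ tend to zero. Summing over their $2^{mk}$ choices, a regular tuple contributes
$$(1+o(1))\,\mathbb E[M^k]\,(\varepsilon^mT^{-m/2})^k\prod_{i=1}^k\operatorname{vol}\Omega_{\ell(S_i)} .$$
By (3.7), the sum of the last product over regular tuples is
$$N^k\Big[\big(\mathbb E_Q\,e^\ell\operatorname{vol}\Omega_\ell\big)^k+O(e^{-cT^{1/3}})\Big].$$
Lemma 3.1 and (3.9) show that regular tuples give the limit in (3.10).

*Irregular tuples.* Let the indicator vectors of the sets have rank $r$, and select a basis among them. Choose $r$ coordinates on which the basis forms a nonsingular integer matrix, and condition on all other marks. It follows that the basis sets all contribute points to $\Omega$ with probability at most $C\varepsilon^{mr}$. The span of the basis contains at most $2^r$ zero-one vectors, so each basis arises from boundedly many tuples.

The basis is an irregular $r$-tuple. This is clear if $r=k$. If $r<k$, its span contains a nonzero zero-one vector outside the basis. Were the basis regular, all its atoms would be nonempty. The singleton atoms would then force the coefficients of that vector into $\{0,1\}$, and the atoms with $|D|=2$ would allow only one nonzero coefficient. This is a contradiction.

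By (3.7), at most $CN^re^{-cT^{1/3}}$ irregular $r$-tuples have all their values of $\ell$ in the projection of $\Omega$. Their contribution is at most $C(N\varepsilon^m)^re^{-cT^{1/3}}$, which tends to zero by (3.9). This proves (3.10).

Since $M$ is bounded, the limiting moments determine a mixed Poisson law. Thus the means and void probabilities converge for every $\Omega$. For a simple limit process, this implies convergence in law (Kallenberg (1983)).

(ii) The density of $W(S)$ is at most $C|S|^{-m/2}$. By (3.7) and Lemma 3.1, sets with $|S|\ge T/2$ contribute at most $CNe^yT^{-1/2}\varepsilon^mT^{-m/2}\le Ce^y$. Smaller sets have $Q$-probability at most $e^{-cT}$, and contribute at most $CNe^ye^{-cT}\varepsilon^m\le Ce^y$. □

We return to (1.1). Compute $E$ from the actual core, put $e_n=E/(\rho n)$, and define

$$
u(x)=\frac{g(x)-b\mathbf 1}{\varepsilon},\qquad
y(x)=\frac{f(x)-v(LP)-e_n}{\sigma},\qquad
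\bar u=\frac1m\sum_{i=1}^mu_i. \tag{3.11}
$$

THEOREM 3.1. *We have $e_n/\sigma=(\frac m2+o_P(1))\ln n$. The point process $\{(u(x),y(x)):x\in\{0,1\}^n\}$ converges in law to a process that is Poisson given $M$, with intensity $Me^{y+\bar u}\,du\,dy$. For every $\delta>0$,*

$$
\min_x\big[y(x)+\bar u(x)+\delta\|u(x)\|\big]\ \ge\ -O_P(1). \tag{3.12}
$$

*Proof.* Lemma 2.2 transfers the preceding results to the actual core, because their limits do not depend on the targets or on $(R_j)$. The estimate of $e_n$ follows from (3.8). By (2.6),
$$y(x)+\frac{\lambda_n}{m\lambda}\cdot u(x)=\frac T{T_0}\,\ell(S).$$
Here $\lambda_n/(m\lambda)\to\mathbf 1/m$ and $T/T_0\to1$.

For nonempty subsets of the core, convergence follows from Lemma 3.2(i). Summing Lemma 3.2(ii) over unit boxes bounds the expected number of points with $\ell\le-y_0-\delta\|u\|/4$ by $C_\delta e^{-y_0}$. This gives (3.12) for these sets.

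If $S$ contains an item outside the core, then $\ell(S)\ge(H-E)/T\to\infty$. If $S=\emptyset$, then $\ell(S)=-O(\ln n)$, while $\|u\|\ge n^{-1/2}/\varepsilon$. Neither case affects the conclusions. □

## 4. Limit laws for the two exponents

In this section $t\in[1,\infty]$ and $p>0$ may depend on the data, and their limits are taken in probability. Assume that $t/\bar t_n\to\tau\in(0,\infty]$. Put
$$z(x)=\frac{G_t(x)-b}{\varepsilon},\qquad \eta(x)=\max_iu_i(x)-z(x)\ge0 .$$
Then $x$ is feasible for $(S_t)$ when $z\le0$, and for $(P)$ when $z+\eta\le0$.

For $\tau<\infty$, let $(D_1,\dots,D_m)$ have the Dirichlet law with all parameters $1/(m\tau)$, and define

$$
\Psi_\tau(r)=\mathbb P\big(m\max_iD_i\le e^{\tau r}\big),\qquad r\ge0. \tag{4.13}
$$

If $\tau=\infty$ or $m=1$, put $\Psi_\tau\equiv1$.

LEMMA 4.1. *On every quadrant $\{z\le z_0,\ y\le y_0\}$, the finite configuration of points $(z(x),y(x))$ with marks $\eta(x)$ converges in law. Up to a random translation in $y$, the limit is a Poisson process with intensity $e^{z+y}dz\,dy$ and independent marks with distribution function $\Psi_\tau$. Moreover, $y(x)\ge\frac34|z(x)|-O_P(1)$ uniformly over all $x$ with $z(x)\le0$.*

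*Proof.* Write $u^+=\max_iu_i$ and $u^-=\min_iu_i$. We have $\bar u\le u^+-(u^+-u^-)/m$ and $\|u\|\le|u^+|+u^+-u^-$. So (3.12) with $\delta=1/(4m)$ gives, uniformly in $x$,

$$
y+u^++\tfrac14|u^+|\ \ge\ \frac{u^+-u^-}{2m}-O_P(1). \tag{4.14}
$$

Since $G_t\le G_\infty\le m^{1/t}G_t$, whp $z\le u^+\le z+C$ whenever $z\le z_0$. Inequality (4.14) now gives the last assertion. It also shows that, with probability arbitrarily close to one, all points in the quadrant come from a fixed compact set of pairs $(u,y)$.

Because $g_i=b(1+u_i/\bar t_n)$, on compact sets $z$ converges uniformly to
$$\zeta(u)=\tau^{-1}\ln\Big(m^{-1}\sum_ie^{\tau u_i}\Big),$$
with $\zeta=u^+$ when $\tau=\infty$. It remains to map the intensity in Theorem 3.1.

If $\tau=\infty$, the measure $e^{\bar u}du$ gives mass $m^me^z$ to $\{u^+\le z\}$, and the marks vanish. If $\tau<\infty$, substitute $w_i=e^{\tau u_i}$. The measure becomes $\tau^{-m}\prod_iw_i^{1/(m\tau)-1}dw_i$. In the coordinates $z=\zeta(u)$ and $D_i=w_i/\sum_kw_k$, it is a constant times the product of $e^zdz$ and the stated Dirichlet law. Finally, $\eta=\tau^{-1}\ln(m\max_iD_i)$. □

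COROLLARY 4.1. *For the model (1.1),*
$$v(P)-v(LP)=\Big(\frac{3m^2}{\pi^2\rho}+o_P(1)\Big)\frac{\ln^2n}{n}.$$

*Proof.* Lemma 4.1 with $t=\infty$ gives $v(P)-v(LP)=e_n+O_P(\sigma)$. Apply Theorem 3.1. □

To state the main result, define for $\theta,r,s>0$

$$
A(s)=\int_0^\infty e^{-w}\Big[\Big(1+\frac ws\Big)^{1/\theta}-1\Big]dw,\qquad
B(r,s)=\int_r^\infty e^{w}\Big(1-\frac ws\Big)_+^{1/\theta}dw, \tag{4.15}
$$

$$
F(\theta,\tau)=\int_0^\infty\!\!\int_0^\infty\frac{\Psi_\tau(r)\,|A'(s)|}{\big(e^r+A(s)+B(r,s)\big)^2}\,ds\,dr. \tag{4.16}
$$

THEOREM 4.1. *In the model (1.1), suppose that $t/\bar t_n\to\tau\in(0,\infty]$.*

(i) *The probability that $v(S_t)=v(P)$ tends to*
$$\Phi_m(\tau)=\frac{\Gamma(1+1/\tau)}{m^{1/\tau}\,\Gamma\big(1+1/(m\tau)\big)^m}.$$

(ii) *If $p/\bar p_n\to\theta\in(0,\infty)$, the probability that $(t,p)$ succeeds tends to $F(\theta,\tau)$.*

(iii) *If $f^p$ is replaced in (1.3) by $(f-v(LP))_+^p$ and $2p/(m\ln n)\to\theta\in(0,\infty)$, the success probability also tends to $F(\theta,\tau)$.*

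*Proof.* Let $x^*$ solve $(S_t)$, with coordinates $(z^*,y^*,\eta^*)$. By Lemma 4.1, these converge in law to the coordinates of the lowest limit point in $\{z\le0\}$. In the limit $z^*+\eta^*\ne0$ almost surely.

(i) The required limit is the ratio of the masses that $e^{\bar u}du$ gives to $\{u^+\le0\}$ and to $\{\zeta\le0\}$. The first is $m^m$. By Dirichlet's integral, the second is $m^mm^{1/\tau}\Gamma(1+1/(m\tau))^m/\Gamma(1+1/\tau)$.

(ii) and (iii) In both cases the transformed objective is a positive multiple of
$$h_n(y)=(1+y/\nu_n)_+^p .$$
Here $\nu_n=(v(LP)+e_n)/\sigma$ in (ii) and $\nu_n=e_n/\sigma$ in (iii). In each case $\nu_n\to\infty$ and $p/\nu_n\to\theta$. Hence $h_n(y)\to e^{\theta y}$ locally uniformly. By Bernoulli's inequality, whp $h_n(y)\ge cy^2$ for all $y\ge0$. Define

$$
\mu^-=\min_{x:\,z<z^*}\frac{h_n(y)-h_n(y^*)}{z^*-z},\qquad
\mu^+=\max_{x:\,z>z^*}\frac{h_n(y^*)-h_n(y)}{z-z^*}. \tag{4.17}
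$$

Whp both are positive. The point $x^*$ minimizes $h_n(y)+\mu z$ exactly when $\mu^+\le\mu\le\mu^-$. If this interval is nonempty, then at $\mu=\mu^+$ it ties with a point of smaller objective, which must be infeasible for $(S_t)$. The dual function then has a nonpositive and a positive supergradient at $\mu^+$, so $\mu^+$ maximizes it. Success is therefore equivalent to
$$z^*+\eta^*\le0\quad\text{and}\quad\mu^+\le\mu^- .$$

Both extrema in (4.17) are determined locally. For $z<z^*$, Lemma 4.1 gives $z^*-z\le\frac43y+O_P(1)$, so the first quotient tends to infinity with $y$. In the second quotient only points with $y<y^*$ matter, and it is at most $h_n(y^*)/(z-z^*)$. Thus, with probability arbitrarily close to one, both extrema are attained in a fixed quadrant.

It follows that $(z^*,\eta^*,\mu^-,\mu^+)$ converges in law to the corresponding vector of the limit process, with $e^{\theta y}$ in place of $h_n$. A translation in $y$ multiplies $\mu^-$ and $\mu^+$ by the same factor, so we may take the intensity to be $e^{z+y}$.

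Now $r=-z^*$ and $X=e^{y^*}$ are independent standard exponential variables, and $\eta^*$ is independent of all locations. Given $r$ and $X$, the other points form a Poisson process outside $\{z\le0,\ y\le y^*\}$. In the plane $(z,e^{\theta y})$, the decreasing lines through the optimum are
$$e^{\theta(y-y^*)}=1-\frac{z-z^*}{s},\qquad s>0 .$$
The region below such a line, outside the empty quadrant, has a part to the left of $z^*$ and a part to the right of $0$. Their masses are $\omega A(s)$ and $\omega B(r,s)$, where $\omega=Xe^{-r}$.

The function $A$ decreases from $\infty$ to $0$. So the least $s$ for which the left part is empty has the continuous distribution function $e^{-\omega A(s)}$. It is independent of the points on the right. In particular, $\mu^+\ne\mu^-$ almost surely. We have $\mu^+\le\mu^-$ exactly when the right part is empty at this least $s$. The conditional probability of success is thus
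$$\Psi_\tau(r)\int_0^\infty\omega|A'(s)|\,e^{-\omega[A(s)+B(r,s)]}\,ds .$$
Integration against $e^{-X-r}\,dX\,dr$ gives (4.16). □

COROLLARY 4.2. *In the model (1.1), let $t/\bar t_n\to\infty$, and let $p^*$ be the infimum of the successful exponents $p$. Then $p^*/\bar p_n$ converges in law to a variable with values in $(0,\infty)$. Its distribution function $F(\cdot,\infty)$ is continuous and depends on neither $m$ nor $\beta$. For the shifted objective, $2p^*/(m\ln n)$ has the same limit.*

*If $m\ge2$ and $t^*=\inf\{t\ge1:v(S_t)=v(P)\}$, then $t^*/\bar t_n$ converges in law to a variable with distribution function $\Phi_m$ on $(0,\infty)$.*

*Proof.* Success is preserved when $p$ increases to $p'$, by the tangent inequality for the convex function $w\mapsto w^{p'/p}$. The equality $v(S_t)=v(P)$ is preserved when $t$ increases, by the power mean inequality. It remains to check continuity and the limits at the endpoints. For $\Phi_m$ these follow from the formula and Stirling's approximation.

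Take $A$ as the variable of integration in (4.16). The integrand is then dominated by $(e^r+A)^{-2}$, which gives continuity in $\theta$. Restricting to $s\le r$, where $B=0$, gives
$$F(\theta,\infty)\ge\int_0^\infty\frac{dr}{e^r+A(r)}\longrightarrow1\qquad(\theta\to\infty).$$
On the other hand, success requires one of the two parts below the line with $s=1/\theta$ to be empty. By Fatou's lemma, $A(1/\theta)$ and $B(r,1/\theta)$ both tend to infinity as $\theta\to0$. Hence $F(\theta,\infty)\to0$. □

Corollary 4.2 covers the choice $t>t_0$ of Li and Sun. Their threshold is $t_0=\ln m/\ln U$, where $U$ is the least value of $G_\infty/b$ at an infeasible point. By Theorem 3.1, $U-1=o_P(1/\bar t_n)$, so $t_0/\bar t_n\to\infty$ for $m\ge2$. For $m=1$ the value of $t$ is irrelevant.

As an example, take $m=1$ and $\beta=1/4$. Then $\lambda=3/4$, $\rho=2$, $\kappa=3/32$ and $\bar p_n=\pi^2n^2/(32\ln n)$. With this exponent the success probability tends to $F(1,\infty)$, which is numerically about $0.77$. After the shift, $p=\frac12\ln n$ gives the same limit. For $m=2$ and $t=\bar t_n$, the surrogate problem has the correct optimum with limiting probability $\Phi_2(1)=2/\pi$.

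## 5. Number of iterations

The algorithm (pPLM) of Li and Sun (2000) keeps one feasible and one infeasible solution of $(S_t)$. For (1.1) these are initially $x=\mathbf 0$ and, whp, $x=\mathbf 1$. Each iteration solves (1.3) with the multiplier at which the two tie. The algorithm stops if both are minimizers. Otherwise the new minimizer replaces the one on its own side of $b$. This is a form of the chord algorithm, studied for curve approximation by Daskalakis et al. (2016).

Both retained solutions lie on the lower convex hull of the points $(G_t,f^p)$. Hence every new solution is noninferior and lies strictly between them. The algorithm returns the optimum of $(S_t)$ if $\mu^+<\mu^-$, and does not if $\mu^+>\mu^-$. So Theorem 4.1(ii) also gives the limiting probability that (pPLM) solves $(P)$.

We use one estimate of Beier et al. (2007); see also Röglin (2020), §2. Let one criterion be a fixed injective function on $\{0,1\}^n$, and let the other be linear with independent coefficients uniform on $[0,1]$. Then the expected number of noninferior solutions whose linear value lies in a fixed interval $I\subset(0,\infty)$ is at most $n|I|$. We apply this to $f$, in the variables $1-x_j$, after conditioning on the weights.

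THEOREM 5.1. *In the model (1.1), let $t$ and $p$ be deterministic, with $t/\bar t_n\to\tau\in(0,\infty]$ and $p/\bar p_n\to\theta\in(0,\infty)$. Then the number of iterations of (pPLM) is*
$$(1+o_P(1))\,\frac{p\,\ln(1/(2\kappa))}{2\ln n}.$$

*Proof.* Write $G=G_t$ and $\alpha=\ln(1/(2\kappa))$. Let $x^k$ be the feasible solution retained at iteration $k$, let $\hat x^k$ be the new minimizer, and put $\ell_k=p\ln f(x^k)$. While the infeasible solution is $\mathbf 1$, the multiplier is $\mu_k=e^{\ell_k}/(G(\mathbf 1)-G(x^k))$. Whp, therefore,
$$e^{\ell_k}/n\le\mu_k\le Ce^{\ell_k}/n .$$

Adding the most profitable missing item to $x^k$ multiplies $f$ by at most $1-1/n$ and increases $G$ by at most one. Hence

$$
f(\hat x^k)^p+\mu_k[G(\hat x^k)-G(x^k)]\le e^{\ell_k-p/n}+\mu_k\le2\mu_k. \tag{5.18}
$$

Since $2\mu_k<e^{\ell_k}$, the algorithm does not stop in this phase. Let $K$ be the first index for which $\hat x^K$ is infeasible. By (5.18), $\ell_k-\ell_{k+1}\ge\frac34\ln n$ for $k<K$, and both $G(x^K)$ and $G(\hat x^K)$ lie in $[b-2,b+2]$.

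*Iterations after $K$.* By (2.6), $f(\hat x^K)\ge v(LP)-C$. Whp $\bar x$ contains linearly many items whose weights all exceed a fixed positive constant. Removing boundedly many of them gives a solution with $G\le b-2$ and $f\le v(LP)+C$. As $x^K$ is noninferior, $f(x^K)\le v(LP)+C$.

All later solutions therefore have $|f-\kappa n|\le C\sqrt n\ln n$. By the quoted estimate there are $O_P(n^{3/2}\ln n)$ of them, which is negligible. Since $f(\mathbf 0)=(\frac12+o_P(1))n$, we also obtain

$$
\ell_0-\ell_K=(\alpha+o_P(1))\,p. \tag{5.19}
$$

*Upper bound on $K$.* Let $G^*(\ell)=\min\{G(x):f(x)^p\le e^\ell\}$. This function is nonincreasing, takes values in $[0,n]$, and satisfies $G^*(\ell_k)=G(x^k)$. For $k<K$ and every $\ell$, optimality of $x^{k+1}$ gives

$$
e^{\ell_{k+1}}+\mu_kG^*(\ell_{k+1})\le e^\ell+\mu_kG^*(\ell). \tag{5.20}
$$

Put $\Delta_k=G^*(\ell_k-3\ln n)-G^*(\ell_k)$. The levels $\ell_k$ are at least $\frac34\ln n$ apart, so $\sum_{k<K}\Delta_k\le4n$. Thus $\Delta_k\le\ln^3n/n$ for all but $4n^2/\ln^3n=o(p/\ln n)$ indices. When this bound holds, (5.20) with $\ell=\ell_k-3\ln n$ gives
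$$\ell_k-\ell_{k+1}\ge2\ln n-O(\ln\ln n).$$
Together with (5.19), this proves the upper bound.

*Lower bound on $K$.* Call a level $\ell$ *flat* if $G^*(\ell)-G^*(\ell+\sqrt{\ln n})\le1/n$. By (5.20), $G^*(\ell_{k+1})-G^*(\ell_k-2\ln n)\le1/n$. So every level in $[\ell_{k+1},\,\ell_k-2\ln n-\sqrt{\ln n}\,]$ is flat. In view of (5.19), it suffices to show that the flat levels in $[\ell_K,\ell_0]$ have measure $o_P(p)$.

Let $\phi(b')=\min\{f(x):G(x)\le b'\}$ be the perturbation function. Put $h=\ln n/n$ and $D(b')=p\ln[\phi(b')/\phi(b'+h)]$. Then

$$
\frac1{hp}\int_0^bD(b')\,db'\le\ln\frac{\phi(0)}{\phi(b+h)}=\alpha+o_P(1). \tag{5.21}
$$

Apply Lemma 4.1 with $\beta'\in(0,\beta)$ in place of $\beta$. In the limit process, moving the boundary $z=0$ to $z=s$ lowers the least value of $y$ by an amount of mean $s$. Hence $nD(\beta'n)/(hp)$ converges in law to a nonnegative variable of mean $m\lambda(\beta')/\kappa(\beta')$. Differentiating (1.4) gives $d\kappa/d\beta=-m\lambda$, and $\kappa(0+)=1/2$. These means therefore integrate to $\alpha$ over $(0,\beta)$.

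For fixed $C_0$, put $X_n=(hp)^{-1}\int_0^b\min(D,C_0)\,db'$. Since $hp/n$ has a positive limit, the variables $X_n$ are uniformly bounded. Their means converge to a number $\alpha(C_0)$, which increases to $\alpha$ as $C_0\to\infty$. By (5.21), $X_n\le\alpha+o_P(1)$, so $\limsup\mathbb E|X_n-\alpha|\le\alpha-\alpha(C_0)$. Subtracting $X_n$ from (5.21) and letting $C_0\to\infty$ yields

$$
\int_0^bD\,1_{\{D\ge\sqrt{\ln n}\}}\,db'=o_P(hp). \tag{5.22}
$$

Let $\ell$ be flat, with $h\le G^*(\ell)\le b$. Every $b'\in[G^*(\ell)-h,\ G^*(\ell)-1/n)$ satisfies
$$p\ln\phi(b'+h)\le\ell<p\ln\phi(b')-\sqrt{\ln n}.$$
By Fubini's theorem, the measure of such levels is at most the integral in (5.22) divided by $h-1/n$. This is $o_P(p)$.

The remaining levels have $G^*(\ell)<h$, and their measure is at most $p\ln[\phi(0)/\phi(h)]$. This too is $o_P(p)$, because $\phi(h)\ge(\kappa(\beta')-o_P(1))n$ for every small $\beta'>0$. □

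## 6. Conclusions

For uniform random knapsack problems with a fixed number of constraints, the objective exponent of the p-th power Lagrangian method is critical at order $n^2/\ln n$, and so is the surrogate exponent when $m\ge2$. At this scale the success probability has the explicit limit (4.16), and the algorithm solves on the order of $n^2/\ln^2n$ relaxations. Subtracting the linear programming bound and truncating at zero lowers the critical objective exponent to order $\ln n$, with the same limit law.

We have proved no rate of convergence. The local limit arguments involve only about $\ln n$ items, so convergence may be slow. We have also not estimated the cost of solving (1.3), or the number of iterations for the shifted objective. Correlated data and a growing number of constraints are further cases to be studied.
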